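# Minimum-Diameter Aggregation Trees in a Doppler-Limited Satellite Shell

Claude

*Autonomous unpublished manuscript*

**Abstract**—Decentralized satellite learning aggregates models along a spanning tree of the orbit planes, and the diameter of this tree sets the aggregation delay. Yang et al. minimize the diameter over the inter-plane links that meet line-of-sight and Doppler constraints at all times. We determine how small it can be when the orbits are also optimized and each tree must last only $w$ orbital periods. Consider $N$ circular orbits at one altitude, each with $K$ evenly spaced satellites, whose swaths of width $\Theta(1/N)$ cover the sphere. Let a link tolerate a range rate of $\epsilon$ times the orbital speed. When $N$, $K$ and $\beta=\epsilon KN^2$ exceed suitable constants, the optimal diameter is
$$\Theta\left(1+\frac{\ln N}{\ln\beta}+\sqrt{\frac{\min\{w,1/K\}}{\epsilon}}\right).$$
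At constant $\beta$, permanent trees therefore need $\Theta(N)$ hops and short-lived trees need $\Theta(\ln N)$. The upper bound changes only the phases of a polar Walker Star, whereas every standard Walker phasing of it needs $\Omega(N/\beta)$ hops. For $w=0$, a fixed diameter $D\ge2$ becomes feasible at $\beta=\Theta(N^{1/\lfloor D/2\rfloor})$. For fixed $K$, the lower bound for permanent trees extends to arbitrary low-Earth altitudes. The logarithmic lower bound does so when any two periods are equal or incommensurable.

**Index Terms**—Satellite decentralized learning, inter-satellite links, Doppler shift, minimum diameter spanning tree, lower bounds.

## I. Introduction

Training on board a constellation avoids downloading raw data, but it requires model exchange across orbit planes. Yang et al. [1] use RelaySum [2] for this exchange, and their convergence bound grows with the diameter $\tilde\tau$ of the routing tree. They join two planes if, at every moment, some pair of their satellites is mutually visible and has a tolerable Doppler shift. They then compute a minimum diameter spanning tree of this graph by the method of [3]. That computation is exact, so a smaller diameter must come from better orbits or from links that are only temporarily available. How much these two options can offer is left open.

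Earlier work on satellite topologies falls into two groups. The first uses static or permanent links. Rao and Modiano [4] bound hop counts for fixed satellite positions under degree and range limits, without a Doppler constraint. Ali and Zhang [5] design topologies from permanently feasible links and leave transient links to future work. The second group uses changing links. Leyva-Mayorga et al. [6] match satellites dynamically and account for Doppler shift by excluding cross-seam links. Chaudhry and Yanikomeroglu [7] show by simulation that temporary laser links reduce latency. We know of no earlier bound on the hop diameter in terms of the Doppler tolerance.

We resolve the question up to constant factors for a shell of circular orbits at a common altitude. The starting point is that two planes at angle $\theta$ are linked for only an $O(K\epsilon/\theta^2)$ fraction of the time. Independent links with such inverse-square probabilities form critical long-range percolation, where distances grow polynomially [8]. We choose the phases so that the rare long links appear at the same moments and share endpoints.

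Our contributions are the following, under the coverage and size assumptions of Section IV-A.

- We find the order of the optimal diameter for every holding time $w$ (Theorem 1). With the permanent links of [1] it is $\Theta(1+N/\sqrt\beta)$. With freely changing trees it is $\Theta(1+\ln N/\ln\beta)$.
- For freely changing trees, we obtain the leading constant for large $\beta$ and the order of the tolerance needed for each fixed diameter (Theorem 2).
- We prove that Walker Star and Delta patterns inclined between $30^\circ$ and $150^\circ$ need $\Omega(N/\beta)$ hops even with changing trees (Theorem 3).
- For fixed $K$, we extend the lower bounds to unequal low-Earth altitudes. The logarithmic bound requires the periods to be pairwise equal or incommensurable (Theorem 4).

Several ingredients are classical. The distance formula for circular orbits is standard [9]. The phasing combines the digit splitting of Moser and de Bruijn [10] with van der Corput's digit reversal [11], and the resulting hierarchy resembles a skip list [12]. The lower bound uses the covering argument behind the Hardy–Littlewood maximal inequality.

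Section II gives the model and Section III the construction. Section IV determines the optimal diameter. Section V studies the choice of tolerance, phasing and altitudes, and Section VI concludes. Proofs are in the appendices.

## II. System Model

This section recalls the connectivity model of [1] and adds a holding time to it.

### A. LEO Constellation

A *shell* consists of $N$ circular orbits of radius $R$ around a spherical Earth of radius $r_E$. The angular rate is $\omega$ and the speed is $v=\omega R$. Each plane carries $K$ satellites at spacing $h=2\pi/K$. Plane $i$ has unit normal $\nu_i$, oriented by the motion, and $\theta_{ij}\in[0,\pi]$ is the angle between $\nu_i$ and $\nu_j$. The normals and phases are design variables.

Two satellites at geocentric angle $\varphi$ see each other when $\varphi\le\varphi_0:=2\arccos(r_E/R)$. If their distance is $d$, their Doppler shift at carrier frequency $f_c$ is $f_c|\dot d|/c_{\rm light}$. We write the tolerance $f_{\max}$ as $\epsilon=c_{\rm light}f_{\max}/(f_cv)$ and put
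$$\beta=\epsilon KN^2 .$$

**Definition 1** (Eligible Pair). Two satellites are eligible if they see each other and $|d\dot d|\le\epsilon vd$.

Thus the "relative speed" of [1] is read as the line-of-sight component, which causes the Doppler shift. Our lower bounds also hold if it is read as the norm of the relative velocity, but our constructions need the line-of-sight reading. As in [1], antenna counts, handover costs, orbit perturbations and collision avoidance are not modelled.

### B. Inter-Plane Routing Trees

**Definition 2** (Connectivity with Holding Time). The graph $\mathcal G(t)$ joins two planes if they contain an eligible pair at time $t$. The graph $\mathcal G_w(t)$ keeps the edges present throughout $[t,t+2\pi w/\omega]$. We write $\tilde\tau_w$ for the least $D$ such that every $\mathcal G_w(t)$ has a spanning tree of diameter at most $D$, with $\tilde\tau_w=\infty$ if there is none.

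Problem $\mathscr P_1$ of [1] uses the edges present at all times, and we denote its optimum by $\tilde\tau_\infty$. A shell repeats its configuration every $1/K$ periods, so only $\bar w=\min\{w,1/K\}$ matters. The *duty cycle* of an edge or pair is the upper limit, as $T\to\infty$, of the fraction of $[0,T]$ in which it is present or eligible.

## III. Algorithm Design

The construction has two parts: phases that are fixed once, and a tree that is read from the clock.

### A. Digit-Interleaved Phasing

We use polar planes $i=0,\dots,N-1$ at longitudes $\pi\xi_i/N$, with $0\le\xi_i<N$. The Walker Star has $\xi_i=i$. Satellite $k$ of plane $i$ is at angle $h(p_i+k)+\omega t$ from the north pole. Define the clock
$$z(t)=-2\omega t/h \bmod 1 .$$
Lemma 3 below shows that distant planes are linked when $p_i+p_j$ is close to $z(t)$. We therefore let even and odd planes supply complementary binary digits of the clock.

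Fix integers $0=m_{-1}=m_0\le m_1\le\dots\le m_q$, and put $e_k=m_{k-1}+m_k$. For $1\le k\le q$, assign the places $e_{k-1}+1,\dots,e_k$ after the binary point to the set $Q_{k\bmod2}$. For example, $m_k=k$ assigns place 1 to $Q_1$, places 2 and 3 to $Q_0$, places 4 and 5 to $Q_1$, and so on.

For plane $i=2n+\sigma$ with $\sigma\in\{0,1\}$, write the bits of $n$, least significant first, into the places of $Q_\sigma$ in increasing order. Drop any surplus bits and put zeros in all other places. The resulting number in $[0,1)$ is $p_i$.

### B. Clock-Based Routing Tree

For $z\in[0,1)$ and $0\le k\le q$, let $\sigma=k\bmod2$. The *relay class* $L_k(z)$ consists of the planes $2n+\sigma$ for which the lowest $m_k$ bits of $n$ equal the digits of $z$ in the first $m_k$ places of $Q_\sigma$. In particular, $L_0(z)$ is the set of even planes. Put
$$c_0=\frac{\sin(\varphi_0/6)}{\pi^3},\qquad \Delta_{\max}=N\min\left\{\frac23,\ \frac12\sqrt{\frac{c_0\epsilon}{\bar w}}\right\},$$
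where the second entry is infinite for $w=0$.

**Algorithm 1: Phasing and Routing with Depth Parameter $r\ge1$**

*Initialization.* Set $\xi_i=i$ and $q=r+1$. Let $m$ be the largest integer with $2^{m+1}\le\Delta_{\max}$. Set $m_k=\lfloor km/r\rfloor$ for $0\le k\le r$ and $m_{r+1}=m$, and assign the phases.

*For a window starting at time $t$, with $L_k=L_k(z(t))$:*

1. Join each odd plane $i$ to plane $i-1$.
2. For $k=1,\dots,r$, join each member of $L_{k-1}$ to a nearest member of $L_k$.
3. Join consecutive members of $L_r\cup L_{r+1}$ to form a backbone path.
4. Extend the backbone to a spanning tree by breadth-first search along the selected edges.

## IV. Theoretical Analysis

We first describe single links and then bound the diameter from both sides.

### A. Preliminaries

Without a coverage requirement, all planes could coincide and the problem would be trivial.

**Assumption 1** (Coverage). Every point of the unit sphere is within angle $\lambda=a/N$ of some orbit plane. Here $a\ge\pi$ is fixed and $N\ge\max\{64,16a\}$.

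**Assumption 2** (Satellites per Plane). $K\ge6\pi/\varphi_0$.

Assumption 1 says that $N$ is within a constant factor of the number of planes required by the swath. Assumption 2 is used only in the constructions, and means $K\ge24$ at an altitude of 550 km.

Let $D_w^*$ be the minimum of $\tilde\tau_w$ over all shells satisfying Assumption 1. The positive constants $c,C,\beta_0$, and those in asymptotic notation, depend only on $R/r_E$ and $a$ unless stated otherwise.

**Lemma 1** (*Range Rate*). Let two satellites in planes at angle $\theta$ have angular positions $\alpha,\alpha'$, measured from a common intersection of the orbits. Put $x=\alpha+\alpha'$, $y=\alpha-\alpha'$ and $s=\sin^2(\theta/2)$. Then
$$\sin^2(\varphi/2)=s\sin^2(x/2)+(1-s)\sin^2(y/2).\tag{1}$$
The pair is eligible if and only if $\varphi\le\varphi_0$ and $s|\sin x|\le\epsilon\sin(\varphi/2)$.

**Lemma 2** (*Inverse-Square Law*). In any shell, edge $ij$ has duty cycle at most $\pi^2\beta/(N\theta_{ij})^2$. If it belongs to some $\mathcal G_w(t)$, then $\bar w\,\theta_{ij}^2\le\pi^2\epsilon$.

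The next lemma is a converse for polar planes. Here $\|\cdot\|$ denotes distance to the nearest integer.

**Lemma 3** (*Link Condition*). Under Assumption 2, polar planes $i,j$ as in Section III-A are adjacent in $\mathcal G_w(t)$ if
$$|\xi_i-\xi_j|\le\Delta_{\max}\quad\text{and}\quad(\xi_i-\xi_j)^2\,\|p_i+p_j-z(t)\|\le c_0\beta/2.\tag{2}$$

Appendix A proves these three lemmas.

### B. Diameter Analysis

We begin with the guarantee for the construction, which is proved in Appendix B.

**Lemma 4** (*Relay Classes*). Each $L_k(z)$ is the set of plane indices in one residue class modulo $2^{m_k+1}$. If $i\in L_{k-1}(z)$ and $j\in L_k(z)$, then $\|p_i+p_j-z\|\le2^{-m_{k-1}-m_k}$.

**Lemma 5** (*Achieved Diameter*). Let Assumption 2 hold, $N\ge64$ and $c_0\beta\ge16N^{1/r}$. Then Algorithm 1 gives
$$\tilde\tau_w\le2r+9+8\sqrt{\bar w/(c_0\epsilon)}.$$

Two obstructions match these terms. Both use only the normals and the graphs, so they also apply to unequal altitudes. Appendix C proves them.

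**Lemma 6** (*Wide Edge*). Under Assumption 1, every spanning tree of diameter $D$ has an edge with $\theta_{ij}\ge\pi/(2D)$.

**Lemma 7** (*Growth per Hop*). Let Assumption 1 hold, and suppose that every edge $ij$ has duty cycle at most $B/(N\theta_{ij})^2$. If $\tilde\tau_0\le2r+1$ for an integer $r\ge1$, and $b:=(8\lambda)^{-1/r}\ge6$, then
$$B\ge\frac{b}{17000\,\min\{r,\ln b\}}.$$

Combining these lemmas gives the main result, proved in Appendix D.

**Theorem 1** (*Optimal Diameter of a Shell*). Under Assumptions 1 and 2, for all $\beta\ge\beta_0$ and $w\in[0,\infty]$,
$$D_w^*=\Theta\left(1+\frac{\ln N}{\ln\beta}+\sqrt{\frac{\min\{w,1/K\}}{\epsilon}}\right).$$
Algorithm 1, with a suitable $r$, attains this order.

**Remark 1.** *For permanent links the optimum is $\Theta(1+N/\sqrt\beta)$. Reducing the holding time to $1/(g^2K)$ periods improves this by a factor of order $g$, until the logarithmic term takes over. Using the whole graph instead of a tree does not change the order, because a breadth-first tree has at most twice the diameter of the graph. The theorem matters for tight Doppler budgets, $\epsilon\ll1/K$. At the tolerance simulated in [1], where $\epsilon\approx1$, all three terms are bounded.*

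**Remark 2.** *With its inputs held fixed, RelaySum delivers the exact average after as many inter-plane rounds as the diameter of the tree. Suppose that one round lasts at most $\epsilon$ periods. Taking $w=D\epsilon$ in Theorem 1 shows that exact aggregation can finish on a single tree in $D=O(1+\ln N/\ln\beta)$ rounds. The convergence theorem of [1] assumes a fixed tree, and we do not extend it to pipelined training across tree changes.*

## V. System Optimization

We now examine three design choices: the tolerance, the phasing and the altitudes.

### A. Doppler Tolerance for a Target Diameter

For short holding times, the bounds can be sharpened.

**Theorem 2** (*Thresholds and Leading Constant*). Let Assumptions 1 and 2 hold, let $w\le c_0\epsilon/2$, and let $r\ge1$ be an integer.

1. If $\beta\ge CN^{1/r}$, then $D_w^*\le2r$.
2. If $N\ge8a\cdot6^r$ and $D_w^*\le2r+1$, then $\beta\ge cN^{1/r}/r$.
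3. For $\beta\ge\beta_0$,
$$\frac{2\ln(N/(8a))}{\ln\beta+\ln\ln\beta+C}\le D_w^*\le\frac{2\ln N}{\ln\beta-C}+2.$$

The proof is in Appendix D. For $w=0$ and each fixed $D\ge2$, the least tolerance permitting diameter at most $D$ is therefore
$$\epsilon=\Theta\left(K^{-1}N^{-2+1/\lfloor D/2\rfloor}\right),$$
with constants that may depend on $D$. By Lemmas 2 and 6, a permanent tree of that diameter requires $\epsilon\ge1/(4KD^2)$, however large $N$ is.

### B. Walker Phasing

A Walker pattern has a common inclination $\iota$ and ascending nodes at longitudes $\pi i/N$ (Star) or $2\pi i/N$ (Delta). Its arguments of latitude are $h(k+Fi/N)+\omega t$, where the integer $F$ is the phasing factor. No choice of $F$ reproduces the logarithmic diameter at constant $\beta$.

**Theorem 3** (*Walker Patterns*). For every Walker Star or Delta with $N\ge4$ and $\sin\iota\ge1/2$, and for every $F$,
$$\tilde\tau_0\ge\frac{N}{1536\,\beta}.$$

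Appendix E gives the proof. The exponential improvement thus uses both changing trees and a different phasing.

### C. Unequal Altitudes

The model of [1] also allows each plane its own altitude. Let the radii lie in $(r_E,R]$ with $R<\sqrt2\,r_E$, which includes all altitudes up to 2000 km. The motion is Keplerian, and $\epsilon$ is normalized by the speed at radius $R$.

**Theorem 4** (*Lower Bounds Beyond One Shell*). Let such a constellation satisfy Assumption 1.

1. For all choices of altitudes, $\tilde\tau_\infty\ge c/(K^3\sqrt\epsilon)$.
2. If any two periods are equal or have an irrational ratio, and $\beta\ge\beta_0$, then
$$\tilde\tau_0\ge\frac{2\ln(N/(8a))}{\ln(K\beta)+\ln\ln(K\beta)+C}.$$

Appendix F gives the proof. For fixed $K$, both bounds match the single-shell orders. The condition in part 2 holds for almost every choice of altitudes.

## VI. Conclusion

For a covering shell of circular orbits, we determined the order of the smallest aggregation diameter as a function of the constellation size, the Doppler tolerance and the holding time. When $\epsilon KN^2$ is a large constant, permanent links force a linear diameter. Digit-interleaved phasing with changing trees gives a logarithmic diameter, which is optimal. It remains open whether the $\ln\ln\beta$ term in Theorem 2 can be removed, and whether the logarithmic lower bound holds for distinct, commensurable periods.

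## Appendix A: Proofs of Lemmas 1–3

**Lemma 1.** In suitable coordinates, the unit position vectors are $(\cos\alpha,\sin\alpha,0)$ and $(\cos\alpha',\cos\theta\sin\alpha',\sin\theta\sin\alpha')$. Their inner product is
$$\cos\varphi=s\cos x+(1-s)\cos y,\tag{3}$$
which gives (1). We have $d^2=2R^2(1-\cos\varphi)$, $\dot x=2\omega$ and $\dot y=0$. Hence $d\dot d=2Rv\,s\sin x$. Substituting $d=2R\sin(\varphi/2)$ into Definition 1 proves the criterion. ∎

**Lemma 2.** Assume $s>0$, since otherwise there is nothing to prove. Put $\eta=\epsilon/s\le\pi^2\epsilon/\theta_{ij}^2$. An eligible pair has $|\sin x|\le\eta$, so $x$ is within $\pi\eta/2$ of $\pi\mathbb Z$. All pairs from the two planes have $x\in x_0+2\omega t+h\mathbb Z$ for one constant $x_0$. The edge therefore requires
$$\operatorname{dist}\big(x_0+2\omega t,\ (\pi/K)\mathbb Z\big)\le\pi\eta/2.\tag{4}$$
This holds for at most a fraction $K\eta$ of the time, which proves the first claim.

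If $\eta<1/K$, condition (4) describes disjoint closed intervals of length $\pi\eta$. During the holding time, $x_0+2\omega t$ advances by $4\pi w$, so $w\le\eta/4$. Thus $\bar w\le\eta$ in every case. ∎

**Lemma 3.** Consider a time $t'$ in the window. Satellites $k,k'$ have $x=h(p_i+p_j+k+k')+2\omega t'$. Choose $k+k'$ so that
$$|x|=h\|p_i+p_j-z(t')\|\le h/2.$$
Replacing $(k,k')$ by $(k+1,k'-1)$ fixes $x$ and changes $y$ by $2h\le2\varphi_0/3$. We may therefore arrange that $y\in[\varphi_0/3,\varphi_0]$.

By (1), $\varphi\le\varphi_0$. Also $\theta_{ij}=\pi|\xi_i-\xi_j|/N\le2\pi/3$, so $1-s\ge1/4$ and $\sin(\varphi/2)\ge\frac12\sin(\varphi_0/6)$. On the other hand,
$$s|\sin x|\le\frac{\pi^3(\xi_i-\xi_j)^2}{2KN^2}\|p_i+p_j-z(t')\|.$$
By Lemma 1, the pair is eligible if $(\xi_i-\xi_j)^2\|p_i+p_j-z(t')\|\le c_0\beta$.

The clock moves by $2Kw$ during the window, and $\|\cdot\|\le1/2$. Hence $\|p_i+p_j-z(t')\|\le\|p_i+p_j-z(t)\|+2K\bar w$. Since $2K\bar w\Delta_{\max}^2\le c_0\beta/2$, condition (2) suffices. ∎

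## Appendix B: Proofs of Lemmas 4 and 5

**Lemma 4.** Membership in $L_k(z)$ prescribes the lowest $m_k+1$ bits of the plane index. This proves the first claim.

Stage $k$ assigns $e_k-e_{k-1}=m_k-m_{k-2}$ places. By telescoping, the first $e_k$ places consist of the first $m_k$ places of $Q_{k\bmod2}$ and the first $m_{k-1}$ places of the other set. The phase $p_j$ agrees with $z$ on the former, and $p_i$ agrees with $z$ on the latter. These phases have disjoint binary supports, so adding them produces no carries. Their sum thus agrees with $z$ in the first $e_k$ places. ∎

**Lemma 5.** Since $\bar w\le1/K$, we have $\Delta_{\max}\ge\min\{2N/3,\sqrt{c_0\beta}/2\}\ge2$. Thus $m\ge0$ and $2^{m+1}\le N$. The edges of step 1 satisfy (2), because their left-hand sides are at most $1$ and $1/2$.

Any $2^{m_k+1}$ consecutive planes include a member of $L_k$. An edge from $L_{k-1}$ to $L_k$ in step 2 therefore has length at most $2^{m_k+1}\le\Delta_{\max}$. By Lemma 4,
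$$(i-j)^2\|p_i+p_j-z\|\le4\cdot2^{m_k-m_{k-1}}\le8N^{1/r}\le c_0\beta/2.$$

The classes $L_r$ and $L_{r+1}$ have the same modulus $2^{m+1}$ and opposite parities, so their members alternate. The same estimate with $k=r+1$ applies to the backbone edges. By Lemma 3, all selected edges belong to $\mathcal G_w(t)$.

Every plane reaches the backbone within $r+1$ hops. The backbone has at most $2\lceil N/2^{m+1}\rceil-1\le4N/\Delta_{\max}+1$ edges. The diameter is therefore at most $2r+3+4N/\Delta_{\max}$, where
$$4N/\Delta_{\max}=\max\left\{6,\ 8\sqrt{\bar w/(c_0\epsilon)}\right\}.\qquad∎$$

## Appendix C: Proofs of Lemmas 6 and 7

**Lemma 6.** Let $\theta$ be the largest edge angle. Let $P$ be the normal of the central vertex of the tree, or the spherical midpoint of its central edge. Every normal is within $D\theta/2$ of $P$. Covering the point $P$ requires a normal at angle at least $\pi/2-\lambda$ from it. Hence $D\theta\ge\pi-2\lambda\ge\pi/2$. ∎

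**Lemma 7.** The designer may cluster many planes into hubs. We first find planes whose neighborhoods are sparse at every scale.

*Step 1: three sparse planes.* Call plane $o$ *sparse* if, for every $\rho\ge\lambda$, at most $16N\rho$ normals lie within angle $\rho$ of $\nu_o$. We claim that there are three sparse planes with pairwise angles greater than $1/4$.

Planes whose normals lie in a cap of radius $\rho$ cover only points within $\rho+\lambda$ of one great circle. This zone occupies at most a fraction $\rho+\lambda$ of the sphere.

Each non-sparse normal is the center of a cap of some radius $\rho_i\ge\lambda$ containing more than $16N\rho_i$ normals. Select disjoint caps greedily, in order of decreasing radius. The selected radii sum to less than $1/16$, and the selected caps with tripled radii contain all non-sparse normals. The non-sparse planes thus cover at most a fraction $\sum(3\rho_i+\lambda)<1/4$ of the sphere.

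If the claim failed, two caps of radius $1/4$ would contain all sparse normals. Since $\lambda\le1/16$, the sparse planes would cover at most a fraction $5/8$. As $1/4+5/8<1$, this contradicts Assumption 1.

Fix three such planes. At each time, a tree of diameter at most $2r+1$ has one or two central vertices, and every plane is within $r$ hops of one of them. Each central vertex is within angle $1/8$ of at most one of the three planes. Therefore:

$(*)$ At every time, one of the three planes $o$ has a path of at most $r$ edges to a plane $j$ with $\theta_{oj}>1/8$.

*Step 2: long jumps are rare.* For a sparse plane $o$, $\rho\ge\lambda$ and $g\ge2$, let $J_o(\rho,g)$ be the set of pairs $ij$ with $\theta_{oi}\le\rho$ and $\theta_{oj}>g\rho$. These pairs satisfy $\theta_{ij}\ge\theta_{oj}/2$. Sparsity gives
$$\sum_{j:\ \theta_{oj}>g\rho}\theta_{oj}^{-2}\le\int_{g\rho}^\infty\frac{2}{u^3}\,16Nu\,du=\frac{32N}{g\rho}.$$
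The duty cycles of the pairs in $J_o(\rho,g)$ therefore sum to at most
$$16N\rho\cdot\frac{4B}{N^2}\cdot\frac{32N}{g\rho}=\frac{2048B}{g}.\tag{5}$$

*Step 3: fixed scales.* Suppose that, at some time, no edge of $J_o(\lambda b^k,b)$ is present for any $0\le k<r$. By induction, $k$ hops from $o$ then stay within angle $\lambda b^k$ of $\nu_o$. Since $\lambda b^r=1/8$, statement $(*)$ rules this out for at least one of the three planes. Averaging over time and using (5) yields
$$1\le3r\cdot2048B/b.$$

*Step 4: all scales.* Put $g=b/e\ge2$. Extend the path in $(*)$ to $r$ steps by repeating its last vertex. Let $\rho_k$ be the largest angle from $\nu_o$ reached in its first $k$ steps, clipped to $[\lambda,1/8]$. Then $\rho_0=\lambda$ and $\rho_r=1/8$.

For every $\rho\in[\rho_{k-1},\rho_k/g)$, step $k$ is an edge of $J_o(\rho,g)$. These intervals are disjoint, and their total length under $d\rho/\rho$ is at least $r\ln b-r\ln g=r$. Summing over the three planes, we obtain at every time
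$$\sum_o\int_\lambda^{1/8}\big|J_o(\rho,g)\cap\mathcal G(t)\big|\,\frac{d\rho}{\rho}\ge r.$$
The left side is a fixed nonnegative combination of edge indicators. Averaging over time and using (5) gives
$$r\le3r\ln b\cdot2048eB/b.$$
Steps 3 and 4 prove the lemma, since $6144e<17000$. ∎

## Appendix D: Proofs of Theorems 1 and 2

**Lower bounds.** Let a shell have $\tilde\tau_w=D<\infty$. Then $D\ge2$, and Lemmas 2 and 6 give
$$D\ge\tfrac12\sqrt{\bar w/\epsilon}.\tag{6}$$
Since $\tilde\tau_0\le\tilde\tau_w$, Lemma 7 applies with $B=\pi^2\beta$. Together with $b=(N/(8a))^{1/r}\ge N^{1/r}/(8a)$, it proves part 2 of Theorem 2.

Now take $r=\lfloor D/2\rfloor$, $\beta\ge3$ and $M=17000B$. By Lemma 7, either $b<6$ or $b\le M\ln b$. In the second case, $\ln b\le\sqrt b$ gives $b\le M^2$. In both cases $b\le2M\ln M$. Hence
$$D\ge2r=\frac{2\ln(N/(8a))}{\ln b}\ge\frac{2\ln(N/(8a))}{\ln B+\ln\ln B+C}.\tag{7}$$
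Inequalities (6) and (7) give the lower bounds in Theorem 1 and in part 3 of Theorem 2.

**Upper bound in Theorem 1.** The planes of Algorithm 1 cover the sphere to within $\pi/(2N)\le\lambda$. Apply Lemma 5 with $r=\lceil\ln N/\ln(c_0\beta/16)\rceil$. For $\beta\ge(16/c_0)^2$, we have $r\le1+2\ln N/\ln\beta$.

**Upper bounds in Theorem 2.** We modify the construction so that step 1 and the backbone are unnecessary. Here $\Delta_{\max}=2N/3$. Let $m$ be the largest integer with $2^m\le N/64$. Assign the phases with $q=r$ and $m_k=\lfloor km/r\rfloor$.

If $r\ge2$, split the indices into consecutive groups of sizes between $2^{m_1+1}$ and $2^{m_1+2}$. If $r=1$, use a single group. Keep $\xi_i=i$ for the even planes, which then cover the sphere to within $\pi/N\le\lambda$. Move the odd planes of each group to distinct non-integer positions within $1/2$ of the group's midpoint.

Each group contains a member of $L_1$. Join every other plane of the group to it. For an odd plane, this edge has length at most 1. For an even plane, it is an edge from $L_0$ to $L_1$. When $r=1$, this is already a spanning star, and its edges have length at most $N/2$.

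When $r\ge2$, every plane has moved by at most $2^{m_1+1}$, and the edges within groups have at most this length. For $2\le k<r$, join each member of $L_{k-1}$ to a member of $L_k$ whose index is within $2^{m_k+1}$. These edges have length at most $2^{m_k+2}\le N/16$. Finally, choose a root in $L_r$ whose index is within $2^{m+1}$ of $N/2$. Its position is within $N/16$ of $N/2$. Join all of $L_{r-1}$ to this root.

Since $N<128\cdot2^m$, every selected edge from $L_{k-1}$ to $L_k$ has length at most $\min\{2N/3,\ 86\cdot2^{m_k}\}$. By Lemma 4, the product in (2) is at most $2\cdot86^2N^{1/r}$. For edges of length at most 1, it is at most $1/2$. All selected edges therefore satisfy (2) when $c_0\beta\ge30000N^{1/r}$.

Every plane reaches the root within $r$ hops, so a breadth-first tree has diameter at most $2r$. This proves part 1. Choosing $r=\lceil\ln N/\ln(c_0\beta/30000)\rceil$ completes part 3. ∎

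## Appendix E: Proof of Theorem 3

Take two satellites with arguments of latitude $u,u'$ and node difference $\Omega$. With $s=\sin^2\iota\,\sin^2(\Omega/2)$, expanding the inner product of their positions gives
$$\cos\varphi=-s\cos(u+u')+(\cos\Omega+s)\cos(u-u')+\cos\iota\sin\Omega\sin(u-u').$$
Only the first term changes with time. As in Lemma 1, eligibility requires $s|\sin(u+u')|\le\epsilon$.

For a Star, represent each edge by integers $0\le i<j<N$. For a Delta, use $0\le i<N$ and $0<j-i\le N/2$, reading $j$ modulo $N$. The edge has *length* $j-i$ and *spans* that many gaps between consecutive planes. In both cases $s\ge(j-i)^2/(4N^2)$ and $i+j<3N$. Moreover, $u+u'$ modulo $h$ depends only on $i+j$ and the time.

Fix the sum $i+j$, and consider the edges with this sum and length in $[\ell,2\ell)$. They all require the same condition (4), with $\eta=4\epsilon N^2/\ell^2$. That condition holds for at most a fraction $4\beta/\ell^2$ of the time. These edges share a midpoint, so together they span at most $2\ell$ gaps.

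Put $\ell_0=192\beta$. On average over time, the number of gaps spanned by present edges of length at least $\ell_0$ is at most
$$\sum_{\ell=\ell_0,2\ell_0,4\ell_0,\dots}3N\cdot\frac{4\beta}{\ell^2}\cdot2\ell=\frac N4.$$
Choose a time at which this number is at most $N/4$.

A path from plane $0$ to plane $\lfloor N/2\rfloor$ spans at least $\lfloor N/2\rfloor$ distinct gaps. For a Delta, this holds because it must span every gap of one of the two arcs between these planes. At least $\lfloor N/2\rfloor-N/4\ge N/8$ of those gaps are spanned only by edges shorter than $\ell_0$. The path therefore has at least $N/(8\ell_0)=N/(1536\beta)$ edges. ∎

## Appendix F: Proof of Theorem 4

Consider two satellites with radii $R_1,R_2$ and angular rates $\omega_1\ge\omega_2$. Put $\kappa=(\omega_1-\omega_2)/(\omega_1+\omega_2)$. Kepler's law gives $\omega_1/\omega_2<2^{3/4}$, so $\kappa<1/2$. By (3),
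$$d\dot d=R_1R_2(\omega_1+\omega_2)\big(s\sin x+\kappa(1-s)\sin y\big).$$
Both orbital speeds are at least $v$, so $R_1R_2(\omega_1+\omega_2)\ge(R_1+R_2)v\ge dv$. For $s>0$, eligibility therefore requires
$$|G|\le\eta,\qquad G=\sin x+\mu\sin y,\qquad\mu=\frac{\kappa(1-s)}{s},\qquad\eta=\frac\epsilon s.$$
We show that the pair has duty cycle $O(\eta^{1/3})$ in general, and $O(\eta)$ under the hypothesis of part 2. We may assume $\eta\le1/4$.

**Part 1.** Rescale time so that $\dot x=1$ and $\dot y=\kappa$. Then $\ddot G+\kappa^2G=-(1-\kappa^2)\sin x$. Take an interval between consecutive zeros of $\sin x$, with midpoint $t_0$. On it, $\chi=\cos\kappa(t-t_0)$ lies in $[1/\sqrt2,1]$. In the variable $\zeta=\int\chi^{-2}dt$,
$$\frac{d^2}{d\zeta^2}\left(\frac G\chi\right)=-\chi^3(1-\kappa^2)\sin x.$$

Remove a piece of length $\delta=\eta^{1/3}$ from each end of the interval. On the rest, this second derivative has constant sign and magnitude at least $c\delta$. The set where $|G/\chi|\le\sqrt2\eta$ thus has $\zeta$-measure $O(\sqrt{\eta/\delta})=O(\eta^{1/3})$. Since $dt\le d\zeta$, the duty cycle is $O(\eta^{1/3})$.

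A permanent edge is served by $K^2$ pairs, so $1\le CK^2\eta^{1/3}$. This gives $\theta_{ij}\le CK^3\sqrt\epsilon$, and Lemma 6 proves part 1.

**Part 2.** For equal periods, $\mu=0$ and the duty cycle is at most $\eta$. Otherwise $\kappa$ is irrational, and $(x,y)$ is equidistributed on the torus by the Kronecker–Weyl theorem [11]. Visibility requires $\cos\varphi\ge\gamma:=\cos\varphi_0$, and $\gamma>0$ because $R<\sqrt2r_E$. It suffices to bound the area of the closed set
$$S=\{(x,y):\ |G|\le\eta,\ \ s\cos x+(1-s)\cos y\ge\gamma\}.$$

At a point of $S$ with $|\cos x|<\gamma/2$, we have $\cos y\ge\gamma$ and $\mu\ge|\sin x|-\eta\ge1/2$. Thus at every point of $S$, either $|\partial_xG|\ge\gamma/2$ or $|\partial_yG|\ge\gamma/2$. On each coordinate circle, $G$ has at most two monotone branches. On each branch, the points with $|G|\le\eta$ and derivative at least $\gamma/2$ in magnitude have measure at most $4\eta/\gamma$. By Fubini's theorem, $S$ has area $O(\eta)$.

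Summing over the $K^2$ pairs, each edge has duty cycle at most $CK^2\epsilon/\theta_{ij}^2$. Lemma 7 therefore applies with $B=CK\beta$, and the derivation of (7) proves part 2. ∎
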